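# Peak Age of Information in Priority Queueing Systems Beyond FCFS and LCFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single non-preemptive server that processes $k$ Poisson streams of packets under static priorities. Buffers are infinite, every packet must be served, and the load is below one. Service times are general, have finite variance, and are unknown in advance. Xu and Gautam computed the Peak Age of Information (PAoI) of this system under First Come First Serve (FCFS) and Last Come First Serve (LCFS), and observed that LCFS need not be optimal. Our goal is to minimize the PAoI over the order of service within each class.

We first derive the exact PAoI of a family of window disciplines whose endpoints are LCFS and FCFS. We then construct an index discipline that is optimal, for all classes at once, among *fresh-first* disciplines. These never serve an outdated packet while a packet of the same class that would reduce the age is waiting. Against all work-conserving disciplines with the same class priorities, the index discipline loses at most one eighth of the mean interarrival time of the class, and an explicit window loses at most one mean interarrival time. Neither FCFS nor LCFS is ever optimal in this model, and the better of the two can exceed the optimum by an arbitrarily large factor.

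## I. Introduction

Age of Information (AoI) measures how current a monitor's knowledge of a data source is [2]. In many monitoring systems several sources share one processor, and urgent sources are given priority. Often the complete data stream is also needed for later diagnosis, so no packet can be dropped. Once the priorities are set, the remaining design choice is the order in which the packets of each source are served.

If packet $l$ of a source is released at time $r_l$ and completed at time $t_l$, the age of that source is $\Delta(t)=t-\max\{r_l:t_l\le t\}$. The Peak Age of Information (PAoI) is the long-run average of the values of $\Delta$ just before its downward jumps [3], [4].

Xu and Gautam [1] obtained the exact PAoI of every class in the infinite-buffer M/G/1 priority queue under FCFS and LCFS. They also found that FCFS has the smaller PAoI in a lightly loaded M/M/1 queue, although LCFS gives the smaller age at all times. This leaves open which discipline is best and how much FCFS and LCFS lose.

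We address both questions for any number of classes and for class-dependent service distributions. We assume stability, finite second moments, and service times that are unknown in advance. Let $\lambda_i$ be the arrival rate of class $i$. Our contributions are the following.

1. We give the exact PAoI of the *window discipline*, which serves the oldest useful packet of age at most $\tau$ (Theorem 4). The cases $\tau=0$ and $\tau=\infty$ give the LCFS and FCFS formulas of [1]. An explicit $\tau$ comes within $1/\lambda_i$ of the optimum over all disciplines (Theorem 5).
2. We construct an *index discipline* that is exactly optimal among fresh-first disciplines, a family that contains FCFS, LCFS and all windows. Its PAoI is determined by the unique root of a scalar equation (Theorem 8).
3. Against all disciplines, the index discipline is within $1/(8\lambda_i)$ of the optimum, and hence within a factor $9/8$. It is exactly optimal for the M/D/1 queue (Theorem 9). We do not determine the unrestricted optimum exactly in general.
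4. FCFS and LCFS are strictly suboptimal for every choice of parameters (Theorem 10). In units of $1/\lambda_i$, the PAoI of LCFS can be about half the square of the optimum, and this is the worst case (Theorem 11).

Section II reviews earlier work and Section III sets up the model. Sections IV and V treat the window and index disciplines. Section VI compares them with FCFS and LCFS, Section VII gives numerical values, and Section VIII concludes.

## II. Related Work

Kaul et al. [2] analyzed the average AoI of basic FCFS queues, and Costa et al. [3] studied PAoI under packet management. Huang and Modiano [4] derived the PAoI of multi-class M/G/1 queues without priorities and optimized the arrival rates. Inoue et al. [5] obtained AoI and peak age distributions for single-class FCFS and LCFS queues. For priority queues the closest work is [1]. Later, Vikhrova et al. [9] considered a two-hop FCFS network with priorities, and Karasakal et al. [10] considered time-varying priority queues with buffers of size one. These papers evaluate given orders of service.

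Bedewy et al. [6] showed that serving the newest packet minimizes the age process among non-preemptive work-conserving policies. Maatouk et al. [7] proved a lexicographic optimality result for prioritized streams. As pointed out in [1], such comparisons of age processes do not settle the PAoI, because the number of peaks depends on the discipline. Liu et al. [8] compared many disciplines, including ones that favor informative packets, largely by simulation. We know of no earlier result that identifies or approximates the PAoI-minimizing discipline in the model of [1].

Several ingredients of our analysis come from elsewhere.

- The window is related to the packet deadlines of Kam et al. [11] and Inoue [12]. In those models an expired packet leaves the system, whereas here it must still be served.
- We use the delay cycles of Kella and Yechiali [13], as [1] does. We also use level crossing [14], applied to a process that resembles the workload of a queue with impatient customers [15].
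- We linearize a ratio as in Dinkelbach [16]. This leads to a reward-minus-waiting objective like that of Naor [17].
- Solving such a problem through a marginal customer is an idea of Hassin [18], S. H. Xu and Shanthikumar [19], and Wang [20]. Our problem differs in that only informative packets are charged for waiting. The state is therefore the whole vector of their ages, rather than a queue length.

## III. Priority Queues with Infinite Buffer Size

### A. System Model

Class $j\in\{1,\dots,k\}$ arrives as a Poisson process with rate $\lambda_j>0$. Its service times $P_j$ are positive and i.i.d., with mean $1/\mu_j$, finite second moment, and Laplace–Stieltjes transform (LST) $\psi_j$. All these inputs are independent. We put $\rho_j=\lambda_j/\mu_j$ and assume $\rho=\sum_j\rho_j<1$.

Whenever the server is free and packets are waiting, it turns to the nonempty class with the smallest index and serves one packet to completion. A *discipline* chooses that packet. It may randomize and may use everything observed in the current busy period, but it does not know service times in advance. Earlier busy periods are independent of the current one, so consulting them would amount to randomizing. These assumptions hold throughout the paper.

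We may attach the $n$th service time of class $j$ to the $n$th class-$j$ service. All service epochs are then the same under every discipline, so the classes can be optimized separately.

The system regenerates whenever it empties. The length $L$ of a regeneration period and the number of packets in it have finite second moments. The *rate* of a quantity is its expected total over one period divided by $\mathbf E[L]$.

Fix a class $i$, and write $\lambda=\lambda_i$ and $\mu=\mu_i$. Unless stated otherwise, packets and arrivals belong to class $i$. We use the following terms.

- A *slot* is an epoch at which a class-$i$ service starts.
- The *age of a packet* is the time since its release.
- A waiting packet is *fresh* if no later packet has entered service. Otherwise it is *stale*.
- A packet is *informative* if it is fresh when it enters service. Exactly these packets produce age peaks.
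- A discipline is *fresh-first* if it serves a stale packet only when no fresh packet is waiting.

Let $\nu$ be the rate of informative packets and $w$ their mean waiting time. A peak equals the sojourn time of an informative packet plus the gap between its release and that of the previous informative packet. Whether a packet is informative is decided before its service time is drawn. By the renewal reward theorem, the PAoI is therefore

$$A=\frac1\mu+w+\frac1\nu. \tag{1}$$

We write $A^*$ for the infimum of $A$ over all disciplines.

For $\theta>0$, let each informative packet earn $\theta$ minus its waiting time. The reward rate $R(\theta)=\nu(\theta-w)$ satisfies

$$R(\theta)-1=\nu\Big(\frac1\mu+\theta-A\Big). \tag{2}$$

### B. Cycles and Profiles

A *cycle of type $j\ge i$* starts when a class-$j$ service starts. A *cycle of type 0* starts when a packet of one of the classes $1,\dots,i-1$ arrives at an idle server. A cycle ends at the first service completion that leaves no packet of classes $1,\dots,i-1$ in the system.

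Cycles partition the busy periods. Slots are the starts of type-$i$ cycles, and the end of any cycle is a slot if a class-$i$ packet is then waiting.

By the strong Markov property, the lengths of the type-$j$ cycles are i.i.d. copies of a variable $C_j$. These sequences are independent of each other and of the arrivals of classes $i,\dots,k$. Let $\lambda_a=\sum_{j<i}\lambda_j$. As in [1], [13], the LST $B$ of $C_0$ is the busy-period solution of

$$\lambda_aB(s)=\sum_{j<i}\lambda_j\psi_j\big(s+\lambda_a-\lambda_aB(s)\big),$$

and $C_j$ has LST $\psi_j(s+\lambda_a-\lambda_aB(s))$ for $j\ge i$. For $i=1$ there is no type 0, and $C_j=P_j$. We write $C=C_i$ and note that

$$\lambda\mathbf E[C]=\frac{\rho_i}{1-\sum_{j<i}\rho_j}<1.$$

Cycles of type $j\ge i$ have rate $\alpha_j=\lambda_j$. Since Poisson arrivals see time averages (PASTA), type 0 has rate $\alpha_0=\lambda_a(1-\rho)$. Define

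$$\Lambda(v)=\sum_{j\in\{0,i,\dots,k\}}\alpha_j\mathbf P(C_j>v),\qquad G(x)=1-\rho+\int_0^x\Lambda(v)\,dv. \tag{3}$$

Suppose that $n$ packets have arrived between the release of a given packet and time $t$. They cut this interval into pieces of lengths $y_0,\dots,y_n$, in chronological order. We call $y=(y_0,\dots,y_n)$ the *profile* of the packet at time $t$. We write $n(y)=n$ and $|y|=\sum_l y_l$, so $|y|$ is the age of the packet.

A *Poisson profile of length $v$* is obtained by cutting $[0,v]$ at the points of an independent Poisson process with rate $\lambda$. The *first profile* of a packet is its profile at the first slot at or after its release. Every packet is fresh at that slot.

**Lemma 1.** *$G$ is a distribution function. Let $V$ have distribution $G$, and let $Y$ be a Poisson profile of length $V$. For measurable $\varphi\ge0$, the sum of $\varphi$ over the first profiles of all packets has rate $\lambda\mathbf E[\varphi(Y)]$.*

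*Proof.* Arrivals to an idle server have rate $\lambda(1-\rho)$ and first profile $(0)$. Any other packet has its first slot at the end of the cycle in which it arrives. Given that a cycle has length $x$, the arrivals in it are Poisson. By the Mecke formula, their expected contribution is $\lambda\int_0^x\mathbf E[\varphi(Y_v)]\,dv$, where $Y_v$ is a Poisson profile of length $v$. Summing over cycle types with rates $\alpha_j$ proves the formula. Taking $\varphi=1$ gives $G(\infty)=1$. ∎

**Lemma 2.** *Let $\theta_0$ be the unique solution of $\lambda\int_0^{\theta_0}G(x)\,dx=1$. Then $\theta_0\ge1/\lambda$ and $A^*\ge1/\mu+\theta_0$.*

*Proof.* The first claim follows from $G\le1$. No packet is served before its first slot. Hence every discipline has $R(\theta_0)\le\lambda\mathbf E[(\theta_0-V)^+]=1$, and (2) applies. ∎

## IV. Window Disciplines

### A. Exact Analysis for M/G/1 Type Queues with a Window

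The *window discipline* with parameter $\tau$ serves, at each slot, the oldest fresh packet of age at most $\tau$. If all fresh packets are older than $\tau$, it serves the newest one. If there is no fresh packet, it serves the newest stale one. Thus $\tau=0$ is LCFS and $\tau=\infty$ is FCFS. We denote its PAoI by $A(\tau)$.

We define a process $Z$ and a set of *timely* packets recursively in time. If $J(t)$ timely packets are waiting at time $t$, then $Z(t)$ is the remaining length of the current cycle plus the lengths of the next $J(t)$ type-$i$ cycles. It is zero when the server is idle. A packet released at $r$ is timely if $Z(r^-)\le\tau$.

**Lemma 3.** *A packet released at $r$ with $Z(r^-)=x$ is informative if and only if $x\le\tau$ or no packet arrives in $(r,r+x]$. In either case its waiting time is $x$.*

*Proof.* We show by induction that every slot $S$ at which a timely packet waits goes to the oldest such packet. Assume this for all earlier slots. Then $t+Z(t)$ is nondecreasing up to $S$.

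Let the oldest waiting timely packet have release time $r$, and put $x=Z(r^-)$. The cycles counted in $Z(r^-)$ run consecutively, and the slots among them go to earlier timely packets. Hence $S=r+x$, and the packet is fresh with age at most $\tau$. Any older waiting packet, released at $r'$, is not timely. Its age is therefore $S-r'\ge Z(r'^-)>\tau$. So the rule selects the packet released at $r$, which completes the induction.

Now let $x>\tau$. The slots in $(r,r+x)$ again go to earlier timely packets, so the packet is still fresh at the slot $r+x$. It is served there if it is the newest packet. Otherwise a later packet is served, and it becomes stale. ∎

Let $F$ be the stationary distribution of $Z$, and put $q=F(\tau)$. The value $Z(r^-)$ is independent of the class-$i$ arrivals from time $r$ onward. Hence arrivals see the distribution $F$, and a packet that sees $x>\tau$ is informative with probability $e^{-\lambda x}$.

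We have $F(0)=1-\rho$. The process $Z$ decreases at unit speed while positive, and it has two kinds of upward jumps.

- At a timely arrival it jumps by an independent copy of $C$.
- At the start of a cycle that does not belong to a timely packet, it jumps from zero to the length of that cycle. Such cycles have rate $\lambda(1-q)$ for type $i$, and rate $\alpha_j$ for the other types.

The density $f(x)$ of $F$ equals the downcrossing rate of level $x$. Downcrossings and upcrossings balance in each regeneration period. Thus, for $x>0$,

$$f(x)=\Lambda(x)-\lambda q\,\mathbf P(C>x)+\lambda\int_{[0,\min(x,\tau)]}\mathbf P(C>x-u)\,dF(u). \tag{4}$$

Let $*$ denote Stieltjes convolution on $[0,\infty)$, with $K^{*0}\equiv1$, and define

$$K(x)=\lambda\int_0^x\mathbf P(C>u)\,du,\qquad U=\sum_{n\ge0}K^{*n},\qquad M=U*G.$$

These functions do not depend on $\tau$. The LSTs of $U$ and $G$ are

$$\frac{s}{s-\lambda+\lambda\mathbf E[e^{-sC}]}\qquad\text{and}\qquad 1-\rho+\frac1s\sum_j\alpha_j\big(1-\mathbf E[e^{-sC_j}]\big).$$

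**Theorem 4.** *Let $0\le\tau<\infty$. Then*

$$q=\frac{M(\tau)}{U(\tau)},\qquad F(x)=M(x)-q\,(U(x)-1)\quad(0\le x\le\tau), \tag{5}$$

*and (4) gives $f$ explicitly on $(\tau,\infty)$. The PAoI of class $i$ is*

$$A(\tau)=\frac1\mu+\frac{\dfrac1\lambda+\displaystyle\int_0^\tau\big(qU(x)-M(x)\big)dx+\int_\tau^\infty xe^{-\lambda x}f(x)\,dx}{q+\displaystyle\int_\tau^\infty e^{-\lambda x}f(x)\,dx}. \tag{6}$$

*Proof.* Integrating (4) gives the renewal equation $F=G-qK+K*F$ on $[0,\tau]$. Since $K(\infty)<1$, its unique bounded solution is

$$U*(G-qK)=M-q(U-1).$$

Evaluating at $\tau$ gives $q=M(\tau)/U(\tau)$.

By Lemma 3, the denominator in (6) is $\nu/\lambda$, and

$$\frac{\nu w}{\lambda}=\int_{[0,\tau]}x\,dF(x)+\int_\tau^\infty xe^{-\lambda x}f(x)\,dx.$$

The first integral equals $\tau q-\int_0^\tau F=\int_0^\tau(qU-M)$. Substituting in (1) gives (6). ∎

For $\tau=0$, equation (4) gives $F=G$, and so

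$$A^{\rm LCFS}=\frac1\mu+\frac{1/\lambda+\mathbf E[Ve^{-\lambda V}]}{\mathbf E[e^{-\lambda V}]}. \tag{7}$$

This is the LCFS theorem of [1], whose quantity $1-p_i$ equals $\mathbf E[e^{-\lambda V}]$. For $\tau=\infty$ we have $q=1$, and $F=U*(G-K)$ is the FCFS waiting time distribution. Then (1) is the FCFS formula of [1].

### B. Bounds for the Minimum PAoI

One explicit window is nearly optimal among all disciplines.

**Theorem 5.** *Let $\tau_0$ be the unique solution of $\lambda\int_0^{\tau_0}M(x)\,dx=1$. Then $\tau_0\le\theta_0$ and*

$$\frac1\mu+\tau_0\;\le\;A^*\;\le\;A(\tau_0)\;\le\;\frac1\mu+\tau_0+\frac1\lambda.$$

*Proof.* Since $M\ge G\ge1-\rho$, the root exists, is unique, and is at most $\theta_0$. Lemma 2 gives the lower bound.

Put $t=\tau_0+1/\lambda$. At $\tau=\tau_0$, the first two terms of the numerator in (6) add up to $q\int_0^{\tau_0}U$. Since $K\le G$, we have $U-1=U*K\le M$. Hence $q\int_0^{\tau_0}U\le qt$.

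On $(\tau_0,\infty)$, equation (4) expresses $f$ as a nonnegative mixture of tail probabilities, so $f$ is nonincreasing there. Therefore

$$\int_{\tau_0}^\infty(x-t)e^{-\lambda x}f(x)\,dx\le f(t)\int_{\tau_0}^\infty(x-t)e^{-\lambda x}dx=0.$$

The numerator in (6) is thus at most $t$ times the denominator. ∎

## V. The Index Discipline

### A. Construction of the Index

A window looks only at the age of a packet. An optimal rule must also look at the packets behind it. Serving a packet instead of its successor costs the gap between their releases, but it leaves the successor fresh for the next slot. This suggests a recursion that moves to the next packet once per cycle.

For $n(y)\ge1$, let $\sigma y=(y_1,\dots,y_n)$ be the profile of the successor. For two profiles, define the concatenation

$$y\oplus z=(y_0,\dots,y_{n-1},\,y_n+z_0,\,z_1,\dots,z_{n(z)}).$$

Let $c$ be a Poisson profile of length $C$. If a packet with profile $y$ is left waiting at a slot, then, given the past, its profile at the next slot is distributed as $y\oplus c$. Put

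$$p=\mathbf P(n(c)=0)=\mathbf E[e^{-\lambda C}],\qquad \kappa=\mathbf E[C\mid n(c)=0]=\frac{\mathbf E[Ce^{-\lambda C}]}{p}.$$

Fix $\theta>0$. For a bounded measurable function $h\ge0$ on profiles, let $\Gamma h(y)=(h(\sigma y)-y_0)^+$ whenever $n(y)\ge1$. Define

$$Th(y)=\mathbf E[\varphi_h(y,c)],\qquad \varphi_h(y,c)=\begin{cases}\Gamma h(y\oplus c),& n(y\oplus c)\ge1,\\ (\theta-\kappa-|y|)^+,& n(y\oplus c)=0.\end{cases} \tag{8}$$

Set $h_0=0$ and $h_{N+1}=Th_N$. Since $T$ preserves order, $h_N$ increases to a limit, which we call $h$ from now on. The *index* of a packet with profile $y$ is

$$D(y)=\begin{cases}\theta-y_0,& n(y)=0,\\ \Gamma h(y),& n(y)\ge1.\end{cases} \tag{9}$$

Only the newest packet can have a negative index. We write $D^+$ and $D^-$ for the positive and negative parts of $D$.

The *index discipline* with parameter $\theta$ serves the oldest fresh packet whose index is positive. If there is none, it serves the newest waiting packet. This discipline is fresh-first.

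The main point of the next lemma is part (c): waiting never raises the positive part of an index, whatever arrives in the meantime.

**Lemma 6.** *For all profiles $y$ and $z$:*

*(a) $h=Th$ and $0\le h(y)\le(\theta-\kappa-|y|)^+$. Both $h(y)$ and $D(y)$ are 1-Lipschitz in $\theta$.*

*(b) $h(y)=\big(\mathbf E[D(y\oplus c)]\big)^+$.*

*(c) $D^+(y\oplus z)\le D^+(y)\le(\theta-|y|)^+$.*

*Proof.* (a) If $h_N$ satisfies the stated bound, then

$$\Gamma h_N(y)\le(\theta-\kappa-|y|)^+\qquad\text{and}\qquad\varphi_{h_N}(y,c)\le(\theta-\kappa-|y|)^+. \tag{10}$$

So $h_{N+1}$ satisfies it too. The Lipschitz property also passes from $h_N$ to $h_{N+1}$, and then to $h$ and $D$. Monotone convergence gives $h=Th$, and (10) holds for $h$ as well.

(b) For $n(y)\ge1$ this is the equation $h=Th$. For $n(y)=0$,

$$\mathbf E[D(y\oplus c)]=p\,(\theta-\kappa-y_0)+\mathbf E\big[\Gamma h(y\oplus c);\,n(c)\ge1\big]. \tag{11}$$

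If $y_0\le\theta-\kappa$, the right side is $Th(y)=h(y)$. Otherwise its first term is negative and its second term vanishes by (10), while $h(y)=0$ by (a).

(c) Write $y\preceq z$ if $z$ can be split into $n(y)+1$ consecutive nonempty blocks whose sums are at least $y_0,\dots,y_{n(y)}$, respectively. For every profile $u$ we have $y\preceq y\oplus u$. Moreover, $y\preceq z$ implies

$$|y|\le|z|,\qquad n(y)\le n(z),\qquad y\oplus u\preceq z\oplus u.$$

Call a function *decreasing* if it is nonincreasing with respect to $\preceq$. We prove by induction that every $h_N$ is decreasing. Suppose that $h_0,\dots,h_N$ are decreasing.

We first show that $\Gamma h_N$ is decreasing. This is trivial for $N=0$. Let $N\ge1$, and let $y\preceq z$ with $n(y)\ge1$. There are two cases.

*The first block of $z$ is the single entry $z_0$.* Then $y_0\le z_0$ and $\sigma y\preceq\sigma z$. Hence $\Gamma h_N(z)\le\Gamma h_N(y)$.

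*The first block has at least two entries.* Let $y'$ be $y$ with its first entry replaced by $y_0'=(y_0-z_0)^+$. Then $y'\preceq\sigma z$, and so

$$\begin{aligned}h_N(\sigma z)\le h_N(y')&=\mathbf E\Big[\big(h_{N-1}((\sigma y)\oplus c)-y_0'\big)^+\Big]\\&\le\big(h_{N-1}(\sigma y)-y_0'\big)^+\le\big(h_N(\sigma y)-y_0'\big)^+.\end{aligned}$$

Subtract $z_0$ and take positive parts. Since $y_0'+z_0\ge y_0$, we again get $\Gamma h_N(z)\le\Gamma h_N(y)$.

Now take any $y\preceq z$ and use the same $c$ for both. If $n(y\oplus c)\ge1$, then $\varphi_{h_N}(z,c)\le\varphi_{h_N}(y,c)$ because $\Gamma h_N$ is decreasing. If $n(y\oplus c)=0$, the same inequality follows from (10) and $|y|\le|z|$. Thus $h_{N+1}$ is decreasing, which completes the induction.

In the limit, $\Gamma h$ is decreasing. This gives the first inequality in (c) when $n(y)\ge1$. The second inequality follows from (9) and (10). When $n(y)=0$, it also gives

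$$D^+(y\oplus z)\le(\theta-|y\oplus z|)^+\le D^+(y).\qquad∎$$

### B. Exact Analysis for Fresh-First Disciplines

Consider a slot with $m\ge1$ fresh packets. Let their ages be $a_1<\dots<a_m$ and their profiles $y^1,\dots,y^m$. They are the $m$ latest arrivals. So for $\ell\ge2$ we have $\sigma y^\ell=y^{\ell-1}$, and the first entry of $y^\ell$ is $a_\ell-a_{\ell-1}$.

Serving the $j$th newest packet earns $\theta-a_j$ and leaves exactly the $j-1$ newer packets fresh. Define

$$d_1=\theta-a_1,\qquad d_\ell=\mathbf E[D(y^{\ell-1}\oplus c)]-(a_\ell-a_{\ell-1})\quad(\ell\ge2).$$

**Lemma 7.** *For $1\le j\le m$,*

$$\theta-a_j+\sum_{\ell<j}\mathbf E[D(y^\ell\oplus c)]=\sum_{\ell\le j}d_\ell\;\le\;d_1+\sum_{\ell=2}^m d_\ell^+=\sum_{\ell\le m}D(y^\ell). \tag{12}$$

*Equality holds for the $j$ chosen by the index discipline.*

*Proof.* The first equality telescopes. By Lemma 6(b), $D(y^\ell)=d_\ell^+$ for $\ell\ge2$, and $D(y^1)=d_1$ by definition. This proves (12).

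Suppose that $\ell\ge3$ and $d_\ell>0$. Then $\mathbf E[D(y^{\ell-1}\oplus c)]>0$. Lemma 6(c) gives $D(y^{\ell-1})>0$, that is, $d_{\ell-1}>0$. Hence the positive terms among $d_2,\dots,d_m$ form an initial segment. The index discipline chooses the end of this segment, or $j=1$ if it is empty. ∎

We now sum over slots. Let $\Phi$ be either $D$ or $D^+$, and consider any discipline. Let $X$ be the reward earned at a slot, with $X=0$ if a stale packet is served. Define the *deficit* of the slot by

$$\delta=\sum_{\text{fresh before the choice}}\Phi(y)\;-\;X\;-\sum_{\text{fresh after the choice}}\mathbf E[\Phi(y\oplus c)].$$

A packet that is fresh at a slot is either at its first slot or was left fresh at the previous slot. So, in expectation over a regeneration period, the last sum cancels all terms of the first sum except the first profiles.

All these sums are integrable. Indeed, $\Phi\le\theta$, and at most one packet at each slot has $\Phi<0$, with value at least $-L$. If the period contains $H$ packets, the realized totals are therefore bounded in absolute value by $H(H\theta+L)$. Lemma 1 now gives

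$$R(\theta)=\lambda\mathbf E[\Phi(Y)]-\operatorname{rate}(\delta). \tag{13}$$

**Theorem 8.** *The equation*

$$\lambda\,\mathbf E[D(Y)]=1$$

*has exactly one positive root $\theta=\theta^*$, and $\theta^*\ge1/\lambda$. The index discipline with parameter $\theta^*$ has PAoI*

$$A^{\rm idx}=\frac1\mu+\theta^*,$$

*and no fresh-first discipline has a smaller PAoI. If each class uses its own index discipline, these minima are attained for all classes simultaneously.*

*Proof.* Let $g(\theta)=\lambda\mathbf E[D(Y)]$. By Lemma 6 and (9), $g$ is continuous and

$$\lambda\mathbf E[(\theta-V)e^{-\lambda V}]\le g(\theta)\le\lambda\theta.$$

The left side tends to infinity with $\theta$. Hence a root exists, and every root is at least $1/\lambda$.

Fix a root $\theta^*$ and take $\Phi=D$. A slot with no fresh packet has $\delta=0$. By Lemma 7, every fresh-first discipline has $\delta\ge0$ at all slots, and the index discipline has $\delta=0$. So (13) gives $R(\theta^*)\le1$, with equality for the index discipline.

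By (2), $1/\mu+\theta^*$ is the minimum PAoI over fresh-first disciplines. In particular, the root is unique. The last claim holds because the index discipline of a class uses only the arrivals and slots of that class, and these do not depend on any discipline. ∎

### C. Bounds for Arbitrary Disciplines

A general discipline may serve stale packets in order to hold back a very old fresh one. This gains little.

**Theorem 9.** *Let $\eta=e^{-1-\lambda\theta^*}$. Then*

$$\frac1\mu+\frac{\theta^*}{1+\eta}\;\le\;A^*\;\le\;\frac1\mu+\theta^*.$$

*In particular, $A^{\rm idx}\le A^*+\frac1{8\lambda}\le\frac98A^*$.*

*If $i=1$, $P_1$ is deterministic, and $P_j\le1/\lambda_1$ almost surely for all $j$, then $A^{\rm idx}=A^*$. This covers every stable M/D/1 queue.*

*Proof.* Take $\theta=\theta^*$ and $\Phi=D^+$, and consider any discipline. There are three kinds of slots.

1. A stale packet is served. Then $\delta\ge0$ by Lemma 6(c).
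2. A fresh packet is served and $a_1>\theta$. Then both sums in $\delta$ vanish by Lemma 6(c), and $X<0$. So $\delta\ge0$.
3. The $j$th newest packet is served and $a_1\le\theta$. Since $D$ is negative only on profiles with one entry, (12) gives
$$\delta\ge-\mathbf 1\{j\ge2\}\,\mathbf E[D^-(y^1\oplus c)].$$

We also have $\lambda\mathbf E[D^+(Y)]=1+\lambda\mathbf E[D^-(Y)]$. By (13), $R(\theta)-1$ is therefore at most the rate of the following charges. A packet is charged $D^-$ of its current profile at its first slot. It is charged in the same way at any slot that follows one at which it was left fresh with age at most $\theta$.

Consider a packet released at $r$. Let $Q$ be the remaining length of the cycle in progress at time $r+\theta$, with $Q=0$ if the server is idle. The packet can receive a nonzero charge only at the end of that cycle. The charge is then $Q$, and it requires that no packet arrives in $(r,r+\theta+Q)$.

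Arrivals after $r+\theta$ are independent of $Q$ and of the history up to $r+\theta$. Given the history up to $r$, the expected charge is thus at most

$$e^{-\lambda\theta}\sup_{u\ge0}ue^{-\lambda u}=\frac\eta\lambda.$$

Hence $\nu(\theta^*-w)\le1+\eta$, and

$$\theta^*\le w+\frac{1+\eta}{\nu}\le(1+\eta)\Big(A-\frac1\mu\Big).$$

This is the lower bound on $A^*$. The upper bound is Theorem 8.

Put $u=\lambda\theta^*\ge1$. The bound just proved gives $\lambda(A^{\rm idx}-A^*)\le u/(1+e^{1+u})$. The tangent line at $u=9/8$ gives

$$e^{1+u}\ge e^{17/8}\big(u-\tfrac18\big)\ge8u-1.$$

So $A^{\rm idx}-A^*\le1/(8\lambda)$. The factor $9/8$ follows from $A^*\ge1/\lambda$.

In the deterministic case $C=\kappa$, so (8) gives $\mathbf E[D^+(y\oplus c)]=h(y)$ for every $y$. At a slot of the third kind,

$$X+\sum_{\ell<j}h(y^\ell)=d_1+\sum_{\ell=2}^j\big(h(y^{\ell-1})-a_\ell+a_{\ell-1}\big)\le\sum_{\ell\le m}D^+(y^\ell).$$

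Thus $\delta\ge0$ at every slot. Also $V\le1/\lambda\le\theta^*$, so $D^-(Y)=0$. Equation (13) now gives $R(\theta^*)\le1$ for every discipline. ∎

The fresh-first restriction in Theorem 8 cannot simply be removed. Suppose that $P_i$ is unbounded. Consider a slot with a stale packet and exactly one fresh packet, of age $a>\theta^*$. With $\Phi=D$, equation (11) shows that serving the stale packet has deficit

$$p\kappa-(1-p)(a-\theta^*),$$

which is negative for large $a$. Such a slot occurs with positive probability. For example, a busy period may begin with two long type-$i$ cycles that contain exactly two arrivals and one arrival, respectively, all near the start of their cycle. Changing the index discipline only at such slots gives $R(\theta^*)>1$, and hence a smaller PAoI.

## VI. Comparison with FCFS and LCFS

### A. Discussion of the Priority Systems

In [1], LCFS was shown to lose to FCFS in the M/M/1 queue at loads below about $0.311$. In fact both disciplines can always be improved.

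**Theorem 10.** *For every system of Section III and every class,*

$$A^{\rm idx}<\min\{A^{\rm FCFS},A^{\rm LCFS}\}.$$

*Proof.* Take $\theta=\theta^*$ and $\Phi=D$. Both disciplines are fresh-first. By (2) and (13), it suffices to show that a slot with $\delta>0$ has positive probability.

LCFS chooses $j=1$, so $\delta\ge d_2$ when $m\ge2$. By (11),

$$d_2\ge p(\theta^*-\kappa-a_1)-(a_2-a_1)\ge p(\theta^*-\kappa)-a_2.$$

The covariance of $C$ and $e^{-\lambda C}$ is nonpositive, so $\kappa\le\mathbf E[C]<1/\lambda\le\theta^*$. Hence $d_2>0$ whenever two packets arrive close enough to the end of a cycle.

FCFS chooses $j=m$, so $\delta\ge-d_m$ when $m\ge2$. If also $a_m>\theta^*$, Lemma 6(c) gives

$$d_m\le(\theta^*-a_{m-1})^+-(a_m-a_{m-1})<0.$$

Choose $\epsilon>0$ with $\mathbf P(C>\epsilon)>0$, and an integer $N>\theta^*/\epsilon$. Such a slot occurs if $N+2$ packets arrive in one cycle and each of the next $N$ cycles is longer than $\epsilon$. ∎

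The next theorem determines how large the loss of LCFS can be.

**Theorem 11.** *For every system of Section III and every class,*

$$\lambda\Big(A^{\rm LCFS}-\frac1\mu\Big)\le2+\frac{\lambda^2}{2}\Big(A^*-\frac1\mu\Big)^2.$$

*The coefficient $1/2$ cannot be reduced, even if the constant 2 is increased. Moreover, the ratio $\min\{A^{\rm FCFS},A^{\rm LCFS}\}/A(\tau_0)$ is unbounded. The last two statements already hold for two classes with deterministic service times.*

*Proof.* Rescale time so that $\lambda=1$, and put $t=2+\theta_0^2/2$. By Lemma 2 and (7), it suffices to prove

$$\mathbf E[(t-V)e^{-V}]\ge\mathbf E[(\theta_0-V)^+]=1.$$

By (3), the law of $V$ is a nonnegative mixture of an atom at zero and of Lebesgue measures on intervals $[0,u]$. We compare the two integrands on each component. For the atom, $t\ge\theta_0$.

For an interval $[0,u]$, put $s=(\theta_0-u)^+$. Then

$$e^u\int_0^u\big[(t-x)e^{-x}-(\theta_0-x)^+\big]dx=e^u\Big(1+\frac{s^2}2\Big)-1-\frac{\theta_0^2}{2}+u.$$

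Since $e^u\ge1+u+u^2/2$ and $\theta_0\le u+s$, the right side is at least $u(2-s+s^2/2)\ge0$. This proves the inequality.

For the remaining claims, fix $d\ge2$ and consider class 1 in the system

$$\lambda_1=1,\qquad P_1=\epsilon,\qquad\lambda_2=\frac{1-2\epsilon}{d},\qquad P_2=d.$$

As $\epsilon\to0$, the distribution $G$ tends to the uniform distribution on $[0,d]$. Hence $\theta_0\to\sqrt{2d}$, and (7) gives $A^{\rm LCFS}\to d+1$. The FCFS formula of [1] gives

$$A^{\rm FCFS}=1+\epsilon+\frac{\epsilon^2+(1-2\epsilon)d}{2(1-\epsilon)}\longrightarrow\frac d2+1.$$

By Lemma 2 and Theorem 5, all limit points of $A^*$ and $A(\tau_0)$ lie in $[\sqrt{2d},\sqrt{2d}+1]$. Letting $d\to\infty$ proves both claims. ∎

### B. Discussion of the Single Queue Systems

The large gap does not require priorities. Take $k=1$ and $\lambda=1$. Let the service time be $d$ with probability $(1-2\epsilon)/d$, and $\epsilon$ otherwise. Then $G$ has the same limit as above. The conclusions for LCFS and for the optimum are unchanged, while $A^{\rm FCFS}\to\infty$.

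For exponential service, Theorem 4 becomes elementary.

**Corollary 12.** *For the stable M/M/1 queue, let*

$$U(x)=\frac{1-\rho e^{-(\mu-\lambda)x}}{1-\rho},\qquad q=2-\rho-\frac1{U(\tau)},\qquad\beta=\frac{(1-q)\mu e^{-\lambda\tau}}{\lambda+\mu}.$$

*Then*

$$A(\tau)=\frac1\mu+\frac1{q+\beta}\left[\frac1\lambda+\tau-\frac{\int_0^\tau U(x)\,dx}{U(\tau)}+\beta\Big(\tau+\frac1{\lambda+\mu}\Big)\right].$$

*Proof.* The expression for $U$ follows from its LST. For $k=1$ we have $G=1-\rho+K$, so $M=(2-\rho)U-1$. This gives $q$, and also $qU(x)-M(x)=1-U(x)/U(\tau)$. For $x>\tau$, every term of (4) is proportional to $e^{-\mu x}$. Hence $f(x)=(1-q)\mu e^{-\mu(x-\tau)}$. Substitute these in (6). ∎

### C. Discussion on the Metric PAoI

These gains in PAoI are not gains in the age itself, which LCFS minimizes at all times [6]. The cost of a window in this respect is bounded. Suppose that the newest packet at a slot was released at time $r$. After that slot, the window discipline has started serving some packet released no earlier than $r-\tau$. Hence its age process never exceeds that of LCFS by more than $\tau$.

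Our results also strengthen the caution about PAoI expressed in [1]. In the two-class example of Theorem 11, the age of class 1 during a class-2 service is at least the elapsed service time. So its time-average age is at least $\rho_2d/2$ under every discipline, while its optimal PAoI is about $\sqrt{2d}$. It is known that PAoI can fall below the average age; see, for instance, [10]. Here an optimized PAoI understates the average age by an unbounded factor.

## VII. Numerical Study

The table evaluates Corollary 12 and the formulas of [1] for the M/M/1 queue with $\mu=1$. The windows are round values and have not been optimized.

| $\lambda$ | FCFS | LCFS | $\tau$ | $A(\tau)$ |
|---|---|---|---|---|
| 0.2 | 6.250 | 6.316 | 4 | 6.242 |
| 0.5 | 4.000 | 3.667 | 2 | 3.620 |
| 0.8 | 6.250 | 3.323 | 1.5 | 3.260 |

The window beats both disciplines at each of these loads, by a modest amount. The gain is much larger when short packets are blocked by long ones. In the two-class example with $d=200$ and $\epsilon\to0$, LCFS gives 201 and FCFS gives 101. The window $\tau_0$ gives at most 21, and no discipline gives less than 20.

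## VIII. Concluding Remarks and Future Work

For the stable infinite-buffer M/G/1 priority queue, we extended the FCFS and LCFS formulas of [1] to all window disciplines and found an optimal fresh-first discipline. We also located the optimum over all disciplines to within $1/(8\lambda_i)$. FCFS and LCFS are never optimal, and both can be far from optimal in the same system.

Three questions remain. The first is the structure of an exactly optimal discipline when stale packets may be served ahead of fresh ones. The second is efficient evaluation of the index, whose recursion involves integrals of growing dimension; the window $\tau_0$ needs only one transform inversion and a scalar root. The third is the joint choice of the class priorities and the disciplines within the classes.

## References

[1] J. Xu and N. Gautam, "Peak age of information in priority queuing systems," *IEEE Trans. Inf. Theory*, vol. 67, no. 1, pp. 373–390, 2021. arXiv:1906.12278.

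[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[3] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, pp. 1897–1910, 2016.

[4] L. Huang and E. Modiano, "Optimizing age-of-information in a multi-class queueing system," in *Proc. IEEE ISIT*, 2015, pp. 1681–1685.

[5] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, pp. 8305–8324, 2019.

[6] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, vol. 27, no. 3, pp. 1248–1257, 2019.

[7] A. Maatouk, Y. Sun, A. Ephremides, and M. Assaad, "Status updates with priorities: Lexicographic optimality," arXiv:2002.01916, 2020.

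[8] Z. Liu, L. Huang, B. Li, and B. Ji, "Anti-aging scheduling in single-server queues: A systematic and comparative study," arXiv:2003.04271, 2020.

[9] O. Vikhrova, F. Chiariotti, B. Soret, G. Araniti, A. Molinaro, and P. Popovski, "Age of information in multi-hop networks with priorities," arXiv:2009.12657, 2020.

[10] B. Karasakal, A. Li, and E. Uysal, "Age of information in time-varying multi-priority queues," arXiv:2605.26247, 2026.

[11] C. Kam, S. Kompella, G. D. Nguyen, J. E. Wieselthier, and A. Ephremides, "On the age of information with packet deadlines," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

[12] Y. Inoue, "Analysis of the age of information with packet deadline and infinite buffer capacity," in *Proc. IEEE ISIT*, 2018.

[13] O. Kella and U. Yechiali, "Priorities in M/G/1 queue with server vacations," *Naval Res. Logist.*, vol. 35, no. 1, pp. 23–34, 1988.

[14] P. H. Brill and M. J. M. Posner, "Level crossings in point processes applied to queues: Single-server case," *Oper. Res.*, vol. 25, no. 4, 1977.

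[15] J. Bae, S. Kim, and E. Y. Lee, "The virtual waiting time of the M/G/1 queue with impatient customers," *Queueing Syst.*, vol. 38, pp. 485–494, 2001.

[16] W. Dinkelbach, "On nonlinear fractional programming," *Management Sci.*, vol. 13, no. 7, pp. 492–498, 1967.

[17] P. Naor, "The regulation of queue size by levying tolls," *Econometrica*, vol. 37, no. 1, pp. 15–24, 1969.

[18] R. Hassin, "On the optimality of first come last served queues," *Econometrica*, vol. 53, no. 1, pp. 201–202, 1985.

[19] S. H. Xu and J. G. Shanthikumar, "Optimal expulsion control—A dual approach to admission control of an ordered-entry system," *Oper. Res.*, vol. 41, no. 6, pp. 1137–1152, 1993.

[20] C.-L. Wang, "On socially optimal queue length," *Management Sci.*, vol. 62, no. 3, 2016.
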